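# A Short Proof of Semi-Global Tracking for Constrained Dynamic Surface Control, With a Correction Concerning Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wang (arXiv:2310.16060) proposed an adaptive fuzzy dynamic surface controller for pure-feedback systems with input delay. They claimed bounded closed-loop signals, arbitrarily small tracking error and, under a feasibility condition, satisfaction of state constraints. This note shows that the claim is false as stated and gives a short proof of a corrected version. The control coefficients are assumed to lie between positive constants, and the disturbances, the reference and its derivative are assumed bounded. For their controller on their Padé model, with suitable gains and filter constants, we prove semi-globally the tracking claim, the constraint claim under feasibility, and the boundedness of every signal in their Lyapunov function. The input itself generically diverges. After one change to the control law, the same proof bounds all signals, also for the true delayed plant, provided the delay is below an explicit threshold. No causal controller can dispense with a restriction on the delay. The proof uses no composite Lyapunov function, approximation theorem, implicit function theorem or derivative of a virtual control.

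**Keywords:** dynamic surface control, pure-feedback systems, state constraints, input delay.

## 1 Introduction

Backstepping controls a triangular nonlinear system by treating each state as the input of the preceding equation [2]. Dynamic surface control (DSC) passes each virtual control through a first-order filter, so that the controller need not differentiate it [3]. The derivatives usually return in the analysis, which bounds the filter errors by a composite Lyapunov function [3] or by singular perturbation arguments [4].

State constraints are commonly enforced with barrier Lyapunov functions [5]. Funnel control [6] and prescribed performance control [7] showed that unknown nonlinearities can be dominated on a compact set instead of approximated. Our proof borrows from [7] the scheme of bounding all signals on a maximal interval and then showing that the errors stay away from the boundary. The controller in [7] has no filters or delay, and its analysis bounds the derivative of each virtual control.

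Input delay is often replaced by a first-order Padé approximation, as in [8]. The true delay is treated in [9], for a different class of systems, by correcting the performance envelope. In [10], a delay threshold for mechanical systems is derived from a priori bounds that do not depend on the delay, and we obtain our threshold in the same order. It is well known that delays and right half-plane zeros limit accuracy [11], [12]. Theorem 2 below is an elementary instance of these limits.

Wu and Wang [1] combine DSC, barrier functions, fuzzy adaptation and the Padé approximation. Their main result, in Section 4 of [1], asserts that suitable parameters make all signals semi-globally bounded, make the tracking error arbitrarily small and, subject to a feasibility check, keep the states within their constraints. **This assertion cannot be proved in full, because it is false.** Under the assumptions of Section 2 we prove the following.

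1. For the controller and Padé model of [1], with any delay and suitable parameters, the assertion holds except for the boundedness of the input $u$, the Padé state $\chi$ and the filter input $v$ (Theorem 1, case A).
2. With a simpler last control law and a sufficiently small delay, the whole assertion holds, both for the true plant and for the Padé model (Theorem 1, cases B and C).
3. The exception in item 1 is real, and the restriction to small delays in item 2 cannot be removed (Theorem 2).

The simplification rests on one observation. If an error is large now, it was large during a short preceding window. The virtual control then had the correcting sign throughout that window, and a fast filter reproduces this sign. The filter error therefore never has to be shown small, and the adaptive terms matter only through their signs and bounds.

Section 2 states the problem and this observation. Section 3 gives the controller and its parameters, Section 4 the theorems and proofs, and Section 5 an example. Section 6 concludes.

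## 2 Problem Statement and Preliminaries

Consider the system

$$\dot x_i=f_i(\bar x_i,x_{i+1})+d_i(t),\quad i=1,\dots,n,\qquad y=x_1,\tag{1}$$

where $\bar x_i=(x_1,\dots,x_i)$ and $x_{n+1}$ denotes the effective input. For a delay $\tau>0$ and $\lambda=2/\tau$, we distinguish

$$\begin{aligned}&\text{the delayed plant:}&&x_{n+1}(t)=u(t-\tau),\\ &\text{the Padé model:}&&x_{n+1}=\chi-u,\qquad \dot\chi=\lambda(2u-\chi).\end{aligned}\tag{2}$$

In both, $\dot u=-\kappa u+v$ with $\kappa>0$. The analysis of [1] concerns the Padé model. The output should follow a reference $y_d$ while $|x_i|\le k_{ci}$ for $i\le n$.

**Assumption 1.** Each $f_i$ is $C^1$, and $0<g_{i0}\le\partial f_i/\partial x_{i+1}\le g_{i1}$ on $\mathbb R^{i+1}$.

**Assumption 2.** The reference is $C^1$, with $|y_d|\le A_0$ and $|\dot y_d|\le A_1$.

**Assumption 3.** Each $d_i$ is measurable, with $|d_i|\le d_{iM}$.

These are the assumptions of [1], without the bound on $\ddot y_d$. There, Assumption 1 is stated on an unspecified region, and its lower bound is then applied on all of $\mathbb R^{i+1}$. We use it only on the box $|x_j|\le M_j+r_j$ constructed in Section 3.

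A solution of $\mu\dot w=\alpha-w$, with $\mu>0$, satisfies

$$w(t)=e^{-\ell/\mu}w(t-\ell)+\int_{t-\ell}^{t}\mu^{-1}e^{-(t-s)/\mu}\alpha(s)\,ds.\tag{3}$$

This is a convex combination. Hence $w$ stays in any closed interval that contains $w(0)$ and all values of $\alpha$.

**Lemma 1.** Let $\varepsilon,\ell,\mu,M,N>0$. Let $z,\alpha,w$ be continuous on $[0,t^*)$, with $\mu\dot w=\alpha-w$ and $|\alpha|,|w|\le M$. Suppose that

- $|z(t)-z(s)|\le\varepsilon$ whenever $|t-s|\le\ell$;
- $\alpha\operatorname{sgn}z\le-N$ whenever $|z|\ge\varepsilon$;
- $2Me^{-\ell/\mu}\le\varepsilon$.

Then $w(t)\operatorname{sgn}z(t)\le-N+\varepsilon$ whenever $t\ge\ell$ and $|z(t)|\ge2\varepsilon$.

*Proof.* By symmetry assume $z(t)\ge2\varepsilon$. On $[t-\ell,t]$ we have $z\ge\varepsilon$, so $\alpha\le-N$. In particular $N\le M$. By (3),

$$w(t)\le-N+(M+N)e^{-\ell/\mu}\le-N+\varepsilon.\qquad\blacksquare$$

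## 3 Controller Design

Put $w_1=y_d$ and $z_i=x_i-w_i$ for $i\le n+1$. Put $p_0=0$ and $p_i=z_i/(k_{bi}^2-z_i^2)$ for $1\le i\le n$. The virtual controls, adaptive laws and filters of [1] are, for $i\le n$,

$$\alpha_i=-K_iz_i-(\hat\theta_i\,\xi_i^T\xi_i+c_i)\,p_i-\hat\delta_i\tanh(p_i/\upsilon_i)-(k_{bi}^2-z_i^2)\,p_{i-1},\tag{4}$$

$$\dot{\hat\theta}_i=\beta_i\big(z_ip_i\,\xi_i^T\xi_i-\sigma_i\hat\theta_i\big),\qquad \dot{\hat\delta}_i=\gamma_i\big(p_i\tanh(p_i/\upsilon_i)-\sigma_i\hat\delta_i\big),\tag{5}$$

$$\tau_{i+1}\dot w_{i+1}=\alpha_i-w_{i+1},\qquad w_{i+1}(0)=\alpha_i(0).\tag{6}$$

Here $c_i=1$ for $i<n$ and $c_n=0$. The vector $\xi_i=\xi_i(\bar x_i,\dot w_i)$ consists of normalized Gaussian basis functions, so it is smooth and $\xi_i^T\xi_i\le1$. The filter errors are $e_{i+1}=w_{i+1}-\alpha_i$.

The last law of [1] is

$$v=K_{n+1}z_{n+1}-\lambda\chi+(2\lambda+\kappa)u-\dot w_{n+1}.\tag{7}$$

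On the Padé model it gives $\dot z_{n+1}=-K_{n+1}z_{n+1}$. We also consider the replacement

$$v=\kappa u+(\alpha_n-u)/\tau_{n+1},\qquad u(0)=\alpha_n(0),\tag{8}$$

which simply makes $u=w_{n+1}$ for $t\ge0$.

The fuzzy bases and the positive constants $\beta_i,\gamma_i,\sigma_i,\upsilon_i,\kappa$ are arbitrary. Fix an accuracy $\varepsilon>0$, a settling time $T>0$, and bounds $\Theta,U\ge0$ for the initial estimates and initial input data. The remaining parameters are chosen in order, each from quantities already fixed.

**Step 0.** Set $M_1=A_0$, $D_1=A_1$, $\ell_0=T$ and $P_0=0$. Choose $k_{b1}>r_1\ge3\varepsilon$.

**Step $i$ ($1\le i\le n$).** Set $P_i=r_i/(k_{bi}^2-r_i^2)$ and

$$G_i=d_{iM}+D_i+\max\{|f_i(\bar x_i,0)|:\ |x_j|\le M_j+r_j,\ j\le i\}.$$

Choose the gain so that

$$K_i\varepsilon\ge N_i+k_{bi}^2P_{i-1},\qquad\text{where}\quad N_i=3\varepsilon+\frac{G_i+2r_i/\ell_{i-1}}{g_{i0}}.\tag{9}$$

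Adding up bounds for the terms of (4), set

$$M_{i+1}=K_ir_i+\Big(\Theta+\frac{r_iP_i}{\sigma_i}+1\Big)P_i+\Theta+\frac{P_i}{\sigma_i}+k_{bi}^2P_{i-1}.\tag{10}$$

Choose any $r_{i+1}\ge3\varepsilon$. If $i<n$, choose $k_{b,i+1}>r_{i+1}$. If $i=n$, require also $r_{n+1}\ge U+4M_{n+1}$. Set

$$L_i=g_{i1}(M_{i+1}+r_{i+1})+G_i,\qquad \ell_i=\min\{\varepsilon/L_i,\ \ell_{i-1}/2\}.\tag{11}$$

Choose $\tau_{i+1}>0$ so small that

$$2M_{i+1}e^{-\ell_i/\tau_{i+1}}\le\varepsilon,\tag{12}$$

and set $D_{i+1}=2M_{i+1}/\tau_{i+1}$.

**Step $n+1$.** Set

$$\tau^*=\frac{\varepsilon}{D_{n+1}+r_{n+1}/\ell_n},\tag{13}$$

and choose $K_{n+1}\ge1/\tau^*$.

As in [1], the parameter choice depends on bounds for the plant, while the control law does not use $f_i$ or $d_i$. This recursion replaces the gain selection of [1], which is implicit because the maxima used to select the gains depend on those gains.

## 4 Stability Analysis and Feasibility Check

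We first prove the corrected theorem, then discuss its hypotheses, and finally show that a correction is necessary.

**Theorem 1.** Let Assumptions 1–3 hold, and use (4)–(6) with the parameters of Section 3. Suppose that

$$|z_i(0)|\le r_i-2\varepsilon,\qquad \hat\theta_i(0),\ \hat\delta_i(0)\in[0,\Theta]\qquad(i\le n).\tag{14}$$

Consider any one of the following closed loops.

- **(A)** The Padé model with the law (7) of [1], any $\tau>0$, and $|z_{n+1}(0)|\le r_{n+1}$. The last condition holds if $|\chi(0)-u(0)|\le U$.
- **(B)** The delayed plant with the law (8), $0<\tau\le\tau^*$, and a measurable input history with $|u|\le U$ on $[-\tau,0)$.
- **(C)** The Padé model with the law (8), $0<\tau\le\tau^*$, and $|\chi(0)|\le U$.

Then the solution exists for all $t\ge0$ and has these properties.

1. For $i\le n$, $|z_i(t)|\le r_i-\varepsilon<k_{bi}$ for $t\ge0$, and $|z_i(t)|\le2\varepsilon$ for $t\ge T$. In particular, $|y-y_d|\le2\varepsilon$ for $t\ge T$.
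2. All $x_i,z_i,w_i,\alpha_i,e_i,\hat\theta_i,\hat\delta_i$, including $x_{n+1}$ and $z_{n+1}$, are bounded by constants that depend only on the design. So are $u$ and $v$ in cases B and C, and $\chi$ in case C.
3. Let $\rho_i$ be any bound for $|w_i|$; one may take $\rho_i=M_i$. If the feasibility condition $\rho_i+k_{bi}\le k_{ci}$ holds, then $|x_i(t)|<k_{ci}$ for all $t\ge0$.

*Proof.* Where all $|z_i|<k_{bi}$, the closed loop is a Carathéodory differential equation, locally Lipschitz in the state. In case B this holds on successive intervals of length $\tau$. Let $I=[0,t^*)$ be the maximal interval on which the solution exists and $|z_i|<r_i$ for all $i\le n$. All estimates below are on $I$.

*Bounds and signs.* We have $|p_i|\le P_i$, and $p_i$ has the sign of $z_i$. The laws (5) are first-order filters with nonnegative inputs, so (3) gives

$$0\le\hat\theta_i\le\Theta+r_iP_i/\sigma_i,\qquad 0\le\hat\delta_i\le\Theta+P_i/\sigma_i.$$

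By (10), (3) and (6), it follows that

$$|\alpha_i|\le M_{i+1},\qquad |w_{i+1}|\le M_{i+1},\qquad |\dot w_{i+1}|\le D_{i+1}.\tag{15}$$

Every term of (4) except the last opposes $z_i$, and the last has size at most $k_{bi}^2P_{i-1}$. Thus (9) gives

$$\alpha_i\operatorname{sgn}z_i\le-N_i\quad\text{whenever }|z_i|\ge\varepsilon.\tag{16}$$

*The last error.* We claim that $|z_{n+1}|\le r_{n+1}$, and that $|z_{n+1}(t)|\le\varepsilon$ for $t\ge\ell_n$. We use (13) and the inequality $e^{-a}\le1/a$ for $a>0$.

In case A, $|z_{n+1}(t)|\le r_{n+1}e^{-t/\tau^*}$. For $t\ge\ell_n$ this is at most $r_{n+1}\tau^*/\ell_n\le\varepsilon$.

In case B, $z_{n+1}(t)=u(t-\tau)-u(t)$. Its size is always at most $U+2M_{n+1}$, and is at most $\tau D_{n+1}\le\varepsilon$ for $t\ge\tau$. Moreover $\tau\le\tau^*\le\ell_n$.

In case C, (3) gives $|\chi|\le U+2M_{n+1}$, so $z_{n+1}=\chi-2u$ has size at most $r_{n+1}$. Also $\dot z_{n+1}=-\lambda z_{n+1}-2\dot u$. Hence, for $t\ge\ell_n$,

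$$|z_{n+1}(t)|\le r_{n+1}e^{-2\ell_n/\tau}+\tau D_{n+1}\le\tau\,(r_{n+1}/\ell_n+D_{n+1})\le\varepsilon.$$

*Descent from $i=n$ to $i=1$.* Suppose that $|z_{i+1}(t)|\le2\varepsilon$ for $t\ge\ell_i$. This has just been shown for $i=n$. The mean value theorem, applied between $0$ and $x_{i+1}$, gives almost everywhere

$$\dot z_i=g\,(w_{i+1}+z_{i+1})+h,\qquad g_{i0}\le g\le g_{i1},$$

where $h=f_i(\bar x_i,0)+d_i-\dot w_i$ satisfies $|h|\le G_i$. Therefore $|\dot z_i|\le L_i$, and $z_i$ changes by at most $\varepsilon$ in time $\ell_i$. By (14), $|z_i|\le r_i-\varepsilon$ for $t\le\ell_i$.

By (12), (15) and (16), Lemma 1 applies to $(z_i,\alpha_i,w_{i+1})$. So, for almost every $t\ge\ell_i$ at which $|z_i|\ge2\varepsilon$,

$$\frac{d}{dt}|z_i|\le g\,(-N_i+\varepsilon+2\varepsilon)+G_i\le-\frac{2r_i}{\ell_{i-1}}.$$

After time $\ell_i$, then, $|z_i|$ decreases at least at this rate until it is at most $2\varepsilon$, and it cannot exceed $2\varepsilon$ again. That is,

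$$|z_i(t)|\le\max\Big\{2\varepsilon,\ r_i-\varepsilon-\frac{2r_i(t-\ell_i)}{\ell_{i-1}}\Big\}\qquad(t\ge\ell_i).$$

Since $r_i\ge3\varepsilon$, we get $|z_i|\le r_i-\varepsilon$ throughout $I$. Since $\ell_i\le\ell_{i-1}/2$, we get $|z_i(t)|\le2\varepsilon$ for $t\ge\ell_{i-1}$. This completes the induction.

*Continuation.* The errors $z_1,\dots,z_n$ stay at least $\varepsilon$ away from the boundary $|z_i|=r_i$. All other state variables have been bounded, except $\chi$ and $u=\chi-x_{n+1}$ in case A. There, (2) gives

$$\dot\chi=\lambda\chi-2\lambda x_{n+1},\tag{17}$$

a linear equation with bounded forcing, which has no finite escape time. Hence $t^*=\infty$.

Assertion 1 follows because $\ell_{i-1}\le T$. Assertion 2 follows from the bounds above and (8). Assertion 3 follows from $|x_i|\le|w_i|+|z_i|<\rho_i+k_{bi}$. $\blacksquare$

The hypotheses correspond to the two prerequisites of [1].

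**a. Initial states.** Suppose the barriers $k_{bi}$ are prescribed and $|z_i(0)|\le a_i<k_{bi}$, as on a sublevel set of the Lyapunov function of [1]. Then (14) holds with $r_i=a_i+3\varepsilon$ for every small $\varepsilon$.

One may instead prescribe $|z_1(0)|\le a_1<k_{b1}$ and $|x_i(0)|\le R$ for $2\le i\le n$. Take $r_1=a_1+3\varepsilon$ and $r_i=R+M_i+3\varepsilon$ for $2\le i\le n$. This is allowed because $r_i$ and $k_{bi}$ are chosen after $M_i$. By induction $|w_i(0)|\le M_i$, so (14) holds. Assertions 1 and 2 are thus semi-global, with arbitrary accuracy, in either set of coordinates.

**b. Feasibility.** As in [1], feasibility is a condition to be checked on the chosen parameters. It can conflict with high accuracy, since $|w_2(0)|\ge K_1|z_1(0)|$. Some such condition is unavoidable: if $\dot x_1=x_2+d$ with a constant $d>k_{c2}$, no input keeps both $x_1$ and $x_2$ within their constraints.

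We now turn to the part of the original claim that fails. Call a controller *causal* if its input on $[0,t]$ is determined by the initial data and the states on $[0,t]$.

**Theorem 2.**

**(i)** Consider the Padé model with (4)–(7) and any positive parameters. Fix the reference, the disturbances, $x(0)$, the initial estimates and $\chi(0)-u(0)$. Then each of $u$, $\chi$ and $v$ is defined and bounded on $[0,\infty)$ for at most one value of $\chi(0)$.

**(ii)** Consider $\dot x_1=x_2+d$ and $\dot x_i=x_{i+1}$ for $2\le i\le n$, with $y_d=0$ and $|d|\le\bar d$, where $\bar d>0$. This system satisfies Assumptions 1–3. Fix $\tau>0$, the initial data, and any causal controller that yields unique global solutions.

- For the delayed plant, some disturbance gives $\limsup_{t\to\infty}|y|\ge\bar d\tau$.
- For the Padé model, some disturbance either gives $\limsup_{t\to\infty}|y|\ge\bar d\tau/2$ or makes $(x,\chi)$ unbounded.

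*Proof.* (i) Under (7), the variables $x,w,\hat\theta,\hat\delta,z_{n+1}$ obey a closed system that does not contain $\chi$, and their initial values are fixed. Take two solutions whose values of $\chi(0)$ differ by $c\ne0$. They have the same $x_{n+1}$. By (17) and (7), their values of $\chi$ and of $u$ differ by $ce^{\lambda t}$, and their values of $v$ differ by $(\lambda+\kappa)ce^{\lambda t}$.

(ii) Use the convention $\operatorname{sgn}0=1$. For the delayed plant,

$$y((k+1)\tau)=b_k+\int_{k\tau}^{(k+1)\tau}d(t)\,dt,$$

where $b_k$ depends only on $x(k\tau)$ and on $u$ before time $k\tau$. By causality we may define $d=\bar d\operatorname{sgn}b_k$ on $[k\tau,(k+1)\tau)$ recursively. Then $|y((k+1)\tau)|\ge\bar d\tau$ for every $k\ge0$.

For the Padé model, put $S=\chi+2\sum_{j=1}^n\lambda^{n+1-j}x_j$. By (17),

$$\dot S=\lambda S+2\lambda^n(d-\lambda y).$$

Define $d=\bar d\operatorname{sgn}S(k)$ on $[k,k+1)$ recursively. Suppose that $\limsup|y|<\bar d/\lambda=\bar d\tau/2$. Then $\lambda|y|\le\bar d-c$ on $[k,\infty)$ for some integer $k$ and some $c>0$.

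If $S(k)\ge0$, then $\dot S\ge\lambda S+2\lambda^nc$ on $[k,k+1)$, so $S(k+1)>0$. The same inequality therefore holds on every later interval, and $S\to+\infty$. If $S(k)<0$, then symmetrically $S\to-\infty$. $\blacksquare$

Part (i) locates the gap in [1]. The Lyapunov function there involves $\chi$ and $u$ only through their difference, so it does not detect the unstable mode (17). Part (ii) shows that, at a fixed delay, no choice of parameters, initialization or causal controller gives both bounded signals and arbitrary accuracy for the whole class of systems.

## 5 Numerical Illustration

We check by hand that feasibility is compatible with arbitrarily high accuracy on the example of [1]:

$$\dot x_1=0.2x_1+10x_2,\qquad \dot x_2=0.6e^{-x_1^4x_2^2}+(10+0.5e^{-x_2^2})\,x_3+0.4\sin x_3.$$

Here $x_3$ is the effective input, $y_d=1.5\sin t+\cos t$, $k_{c1}=3.8$ and $k_{c2}=6$. The assumptions hold with $g_{10}=g_{11}=10$, $g_{20}=9.6$, $g_{21}=10.9$, $A_0=A_1=1.81$ and $d_{iM}=0$.

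Let $0<\varepsilon\le0.01$, and take $T=1$, $\Theta=0.1$, $\sigma_1=10$, $r_1=3\varepsilon$ and $k_{b1}=1$. Then $G_1\le2.178$, $N_1<0.26$ and $P_1<0.031$. The gain $K_1=0.26/\varepsilon$ satisfies (9), and (10) gives $M_2<1$. With $r_2=4.5$ and $k_{b2}=5$,

$$M_1+k_{b1}=2.81<3.8,\qquad M_2+k_{b2}<6.$$

The remaining parameters do not affect these inequalities. Thus, for every such $\varepsilon$, Theorem 1 gives both constraints and $|y-y_d|\le2\varepsilon$ for $t\ge1$, from all states with $|x_1(0)-y_d(0)|\le\varepsilon$ and $|x_2(0)|\le3$.

The threshold (13) is conservative. Here $\tau^*\le\ell_1\le\varepsilon/45$, so the delay of $0.01$ s simulated in [1] is covered only by case A.

## 6 Conclusion

Under Assumptions 1–3, with suitable gains and filters, the tracking guarantee of [1] for the Padé model follows from one filter lemma and one scalar differential inequality. So does its constraint guarantee, given feasibility. The claimed boundedness of the input is false for the original law. Applying the last filter output directly as the input restores it, for the true delayed plant as well, when the delay is small enough. For this class of systems, the admissible delay must shrink with the required tracking error.
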